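\documentclass[a4paper,11pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\par\noindent\textbf{Proof}\ }{\hfill$\Box$\par\medskip}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bl}{\mathbf{l}}

\begin{document}

\title{Necessary and sufficient conditions for diagonal stability of a class of discrete-time positive switched systems with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete-time positive systems with finitely many modes, arbitrary switching, $m$ constant delays and sector nonlinearities are considered. A spectral condition is shown to be necessary and sufficient for the existence of a common diagonal Lyapunov--Krasovskii functional valid for the whole sector, and the conservatism of the sufficient condition of Aleksandrov and Mason is bounded by constants that are attained. Their linear inequalities are then identified as the case $p=0$ of a sequence of systems of linear inequalities, which do not involve the values of the delays. Some system in the sequence is feasible if and only if absolute stability holds for all delays with a uniform gain margin. A solution yields a switched diagonal functional whose weights depend on finitely many past and future modes. In fixed dimension, the system of order $p$ estimates the margin within a factor $1+(m+o(1))(\ln p)/p$, and an example attains this rate. A delay-dependent version is exact without any assumption on the margin.
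\end{abstract}

\section{Introduction}

A stable positive linear time-invariant system always has a diagonal quadratic Lyapunov function. Such functions remain valid when sector nonlinearities act on the individual states, which explains their use for digital filters and neural networks \cite{Kaz}. With delays, their role is taken by diagonal Lyapunov--Krasovskii (L--K) functionals. If the system also switches, stability no longer guarantees a diagonal functional common to all modes. This paper determines when a common functional exists, and when there is one whose weights are allowed to follow the switching signal.

Aleksandrov and Mason \cite{AM14} obtained a common diagonal L--K functional from two systems of linear inequalities. In \cite{AM18}, using an idea of Pastravanu and Matcovschi \cite{Past}, they showed that the two systems may have different growth factors $\lambda$ and $\mu$, provided that $\lambda\mu<1$. They also expressed this as a spectral condition $\rho_1\rho_2<1$, and gave inequalities for functionals that depend on the active mode. All these conditions are only sufficient. Common diagonal functionals for related system classes are studied in \cite{AMarc,Alek}. A recent continuous-time example of Mason \cite{Mas26} shows that the question does not reduce to the corresponding one without delay.

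Exact criteria are known for neighbouring problems. The duality argument of Barker, Berman and Plemmons \cite{BBP} leads to characterizations of diagonal stability through scalings or Hadamard products. These cover one matrix \cite{Kra}, pairs of positive systems \cite{MS06}, sets of matrices \cite{GX} and a single delay system \cite{AMV}. Our treatment of common functionals follows this tradition. For delay-free switched systems, general quadratic functions depending on a finite stretch of the switching signal characterize stability \cite{LD,ELD}, and in the positive case there are convergent sequences of linear programs \cite{DDJ}. These results can be applied to a delay system by augmenting its state, but the resulting test grows with the delay and concerns that delay only. Without switching, Bliman \cite{Bli} gave a sequence of LMIs that is exact for strong delay-independent stability. We obtain an exact delay-independent criterion under arbitrary switching, while keeping both the linear inequalities and the diagonal weights of \cite{AM18}.

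\subsection{Contributions}

The system has $n$ states, $N$ modes and $m$ constant delays. Stability and functionals are always required for every switching signal and every nonlinearity in the sector.

\begin{itemize}
\item[(i)] We define a spectral quantity $\gamma$ such that a common diagonal L--K functional exists if and only if $\gamma<1$ (Theorem~\ref{thm:common}). It satisfies $\gamma^2\le\rho_1\rho_2\le\min\{N,n\sqrt{m+1}\}\gamma^2$, and each of the two constants is attained (Theorem~\ref{thm:gap}).
\item[(ii)] We extend the condition $\lambda\mu<1$ to linear inequalities of any order $p$; the main theorem of \cite{AM18} is the case $p=0$. The extended condition holds for some $p$ if and only if the system is stable for all delays with a uniform gain margin. For given delays, stability is equivalent to the existence of a diagonal functional depending on finitely many past and future modes (Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}).
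\item[(iii)] We bound the conservatism of order $p$ explicitly. For the delay-independent inequalities, the bound has the optimal rate in $p$ and the optimal leading constant (Theorem~\ref{thm:sharp}). We also show that the past modes, the future modes and the uniform margin in (ii) are all needed (Propositions~\ref{prop:window} and~\ref{prop:wang}).
\end{itemize}

\section{Notation and background}

Inequalities between vectors, the modulus $|v|$ and the quotient $v/w$ are understood componentwise, and $v\gg0$ means that every component is positive. The standard basis vectors are $e_a$, and $e$ is their sum. The symbols $\prec$ and $\preceq$ refer to the definiteness order of symmetric matrices. We write $\|x\|$ for the Euclidean norm, $\|x\|_P^2=x^TPx$, $\diag(v)$ for the diagonal matrix with diagonal $v$, and $\rho(A)$ for the spectral radius. A Metzler matrix is one with no negative entry off the diagonal. For an integer vector $\alpha\ge0$, the sum of its components is $|\alpha|_1$.

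For a finite set $M$ of $n\times n$ matrices, $\mathcal R(M)$ is the set of \emph{row selections}: matrices whose $a$th row is, for each $a$, the $a$th row of some member of $M$. We use two known facts. The first is in \cite{Doan} and \cite[Section 2]{AM18}, and the second is in \cite[Chapter 1]{Jun}.

\begin{proposition}\label{prop:row}
If $M$ is a finite set of nonnegative matrices, then $\max_{A\in\mathcal R(M)}\rho(A)$ is the infimum of the numbers $c>0$ for which some $v\gg0$ satisfies $Av\le cv$ for all $A\in M$.
\end{proposition}

\begin{proposition}\label{prop:jsr}
Let $G_1,\ldots,G_N$ be real square matrices. All solutions of $y(k+1)=G_{\sigma(k)}y(k)$ tend to zero for every sequence $\sigma$ if and only if, for some $K$, every product of $K$ of these matrices has norm less than one.
\end{proposition}

\section{Statement of the problem}

We study the system
\begin{equation}\label{eq:sys}
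x(k+1)=\sum_{j=0}^m A_{j\sigma(k)}f(x(k-l_j)),\qquad k\ge0.
\end{equation}
Here $x(k)\in\mathbb R^n$, $m\ge1$, and the matrices $A_{js}$, $0\le j\le m$, $1\le s\le N$, are nonnegative. The delays are integers $0=l_0<l_1<\cdots<l_m=l$, and we write $\bl=(l_1,\ldots,l_m)$. The switching signal $\sigma$ takes values in $\{1,\ldots,N\}$; for convenience it is defined on all of $\mathbb Z$. The map $f(x)=(f_1(x_1),\ldots,f_n(x_n))^T$ is \emph{admissible} if it is continuous, $|f_a(\xi)|\le|\xi|$, and $\xi f_a(\xi)>0$ for $\xi\ne0$. The identity is admissible, and with this choice we call \eqref{eq:sys} the \emph{linear system}. The augmented state $x^{(k)}$ consists of $x(k),\ldots,x(k-l)$.

The system is \emph{absolutely stable} if its zero solution is globally asymptotically stable for every admissible $f$ and every $\sigma$. The modulus of any solution is dominated by a nonnegative solution of the linear system. By Proposition~\ref{prop:jsr}, absolute stability is therefore equivalent to the convergence to zero of all solutions of the linear system, and it survives small changes of the matrices. It also survives a decrease of their entries. Put
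$$
r(\bl)=\inf\{c>0:\ \text{\eqref{eq:sys} with matrices }A_{js}/c\text{ is absolutely stable}\},\qquad r_*=\sup_{\bl}r(\bl).
$$
Then \eqref{eq:sys} is absolutely stable if and only if $r(\bl)<1$. We call it \emph{strongly delay-independently stable} if $r_*<1$. This means that the matrices can be multiplied by a fixed gain greater than one and the system is still absolutely stable for all delays.

Our functionals have the form
\begin{equation}\label{eq:V}
V(k,x^{(k)})=\|x(k)\|_{P(k)}^2+\sum_{i=1}^l\|f(x(k-i))\|^2_{Q_i(k)},
\end{equation}
and $\Delta V=V(k+1,x^{(k+1)})-V(k,x^{(k)})$ denotes the difference along \eqref{eq:sys}.

\begin{definition}
Let the weights $P(k),Q_i(k)$ be positive definite diagonal matrices given by fixed functions of $(\sigma(k-w),\ldots,\sigma(k+w))$ for some $w$. We call \eqref{eq:V} a \emph{switched diagonal L--K functional} if $\Delta V<0$ for every $x^{(k)}\ne0$, every admissible $f$ and every $\sigma$. If the weights are constant, the functional is \emph{common} and the system is \emph{diagonally stable}.
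\end{definition}

Let $M_1$ be the set of all matrices $(\sum_jA_{js_j})^T$, and $M_2$ the set of all matrices $\sum_jA_{js}$. Let $\rho_i$ be the largest spectral radius in $\mathcal R(M_i)$. The main result of \cite{AM18}, in its form for several delays, is as follows.

\begin{theorem}[Aleksandrov and Mason]\label{thm:AM}
Suppose that $\theta\gg0$, $d\gg0$ and $\lambda,\mu>0$ satisfy $\lambda\mu<1$ and
\begin{equation}\label{eq:AM}
\sum_{j=0}^mA_{js}\theta\le\lambda\theta,\qquad \sum_{j=0}^mA_{js_j}^Td\le\mu d
\end{equation}
for all modes $s,s_0,\ldots,s_m$. Then \eqref{eq:sys} is diagonally stable.
\end{theorem}

By Proposition~\ref{prop:row}, the hypothesis is equivalent to $\rho_1\rho_2<1$. In Section~\ref{sec:common} we replace this spectral form by an exact condition. In Section~\ref{sec:switched} we extend the inequalities \eqref{eq:AM} until they become necessary. We often use the fact that $r(\bl)$, $r_*$, $\rho_1$, $\rho_2$ and the similar quantities introduced below are positively homogeneous of degree one in the matrices.

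\section{Existence of a common diagonal L--K functional}\label{sec:common}

We begin with a construction that serves for both common and switched functionals.

\begin{lemma}\label{lem:V}
Let $P(k),R_0(k),\ldots,R_m(k)$ be nonnegative diagonal matrices given by fixed functions of $(\sigma(k-w),\ldots,\sigma(k+w))$. Suppose that, for all $\sigma$, all $k$ and all $z_0,\ldots,z_m\in\mathbb R^n$,
\begin{gather}
\sum_{j=0}^mR_j(k)\prec P(k),\label{eq:R1}\\
\Big\|\sum_{j=0}^mA_{j\sigma(k)}z_j\Big\|^2_{P(k+1)}\le\sum_{j=0}^m\|z_j\|^2_{R_j(k-l_j)}.\label{eq:R2}
\end{gather}
Then, for small $\varepsilon>0$, the weights $P(k)$ and
$$
Q_i(k)=\sum_{j:\,l_j\ge i}R_j(k-i)+(l-i+1)\varepsilon I
$$
define a switched diagonal L--K functional, and $\Delta V\le-\eta V$ for a constant $\eta\in(0,1)$.
\end{lemma}

\begin{pf}
The matrices take finitely many values, so we can choose $\varepsilon>0$ with $\sum_jR_j(k)+l\varepsilon I\preceq P(k)-\varepsilon I$ in all cases. Write $g_k=f(x(k))$. Then
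$$
V=\|x(k)\|^2_{P(k)}+\sum_{j=0}^m\sum_{i=1}^{l_j}\|g_{k-i}\|^2_{R_j(k-i)}+\varepsilon\sum_{i=1}^l(l-i+1)\|g_{k-i}\|^2,
$$
and telescoping gives
\begin{align*}
\Delta V={}&\|x(k+1)\|^2_{P(k+1)}-\sum_{j}\|g_{k-l_j}\|^2_{R_j(k-l_j)}\\
&+\sum_{j}\|g_k\|^2_{R_j(k)}+l\varepsilon\|g_k\|^2-\|x(k)\|^2_{P(k)}-\varepsilon\sum_{i=1}^l\|g_{k-i}\|^2 .
\end{align*}
The first line is nonpositive by \eqref{eq:R2}. Since $|g_k|\le|x(k)|$ and the weights are diagonal, the second is at most $-\varepsilon(\|x(k)\|^2+\sum_{i=1}^l\|g_{k-i}\|^2)$. The weights are bounded, so $\Delta V\le-\eta V$ for small $\eta$. Finally, $V>0$ whenever $x^{(k)}\ne0$.
\end{pf}

A row selection takes each row from a single mode. To obtain an exact condition, we blend the modes in the rows and the columns at once. Let $\mathcal H$ be the compact set of matrices
$$
H=\sum_{s=1}^N\sum_{j=0}^mD_sA_{js}E_{js},
$$
where $D_s$ and $E_{js}$ are nonnegative diagonal matrices with
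$$
\sum_{s=1}^ND_s^2\preceq I,\qquad \sum_{s=1}^NE_{js}^2\preceq I,\quad j=0,\ldots,m.
$$
Define $\gamma=\max_{H\in\mathcal H}\rho(H)$.

\begin{theorem}\label{thm:common}
For any delays $\bl$, the following statements are equivalent.
\begin{itemize}
\item[(a)] The system \eqref{eq:sys} is diagonally stable.
\item[(b)] There are constant nonnegative diagonal matrices $P,R_0,\ldots,R_m$ satisfying \eqref{eq:R1} and \eqref{eq:R2}.
\item[(c)] $\gamma<1$.
\item[(d)] There are no vectors $z_{js}\ge0$, not all zero, such that $y_s=\sum_jA_{js}z_{js}$ satisfy
\begin{equation}\label{eq:dual}
\sum_{s=1}^N(y_s)_a^2\ge\sum_{s=1}^N(z_{js})_a^2,\qquad a=1,\ldots,n,\quad j=0,\ldots,m.
\end{equation}
\end{itemize}
\end{theorem}

\begin{pf}
Lemma~\ref{lem:V} shows that (b) implies (a).

(a)$\Rightarrow$(b). Put $Q_0=P$, $Q_{l+1}=0$ and $S_i=Q_i-Q_{i+1}$. For the linear system in mode $s$,
$$
\Delta V=\Big\|\sum_jA_{js}x(k-l_j)\Big\|_P^2-\sum_{i=0}^lx^T(k-i)S_ix(k-i).
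$$
This form is negative definite, so every $S_i\succ0$. Since $\sum_iS_i=P$, the matrices $R_j=(1-\varepsilon)S_{l_j}$ satisfy (b) for small $\varepsilon>0$.

(b)$\Rightarrow$(c). Let $H\in\mathcal H$. The Cauchy--Schwarz inequality in each coordinate, followed by \eqref{eq:R2}, gives
\begin{equation}\label{eq:H}
\|Hz\|_P^2\le\sum_s\Big\|\sum_jA_{js}E_{js}z\Big\|_P^2\le\sum_{s}\sum_j\|E_{js}z\|^2_{R_j}\le\sum_j\|z\|_{R_j}^2 .
\end{equation}
For $z\ne0$ the right side is less than $\|z\|_P^2$. Hence $\rho(H)<1$.

(c)$\Rightarrow$(d). Suppose that \eqref{eq:dual} has a nonzero nonnegative solution. Let $v_a=(\sum_s(y_s)_a^2)^{1/2}$. Then $v\ne0$, and all $y_s$ and $z_{js}$ vanish in the coordinates where $v$ does. With the convention $0/0=0$, the matrices $D_s=\diag(y_s/v)$ and $E_{js}=\diag(z_{js}/v)$ define some $H\in\mathcal H$. We have $Hv=\sum_sD_sy_s=v$, so $\gamma\ge1$.

(d)$\Rightarrow$(b). We use separation, as in \cite{BBP,MS06}. Let $G_s=(A_{0s}\ \cdots\ A_{ms})$. For a tuple $R=(R_0,\ldots,R_m)$ of nonnegative diagonal matrices, put
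$$
F_s(R)=G_s^T\Big(\sum_jR_j\Big)G_s-(R_0\oplus\cdots\oplus R_m).
$$
If $F_s(R)\prec0$ for all $s$, then (b) holds with $P=\sum_jR_j+\varepsilon I$. So if (b) fails, the convex cone of tuples $(F_1(R),\ldots,F_N(R))$ misses the open cone of tuples of negative definite matrices. There are then $X_s\succeq0$, not all zero, with $\sum_s\tr(X_sF_s(R))\ge0$ for every $R$.

Let $z_s$ be the vector of square roots of the diagonal entries of $X_s$, and split it into blocks $z_{0s},\ldots,z_{ms}\in\mathbb R^n$. The matrix $z_sz_s^T-X_s$ has nonnegative entries and zero diagonal, while $F_s(R)$ is Metzler. Therefore $\sum_sz_s^TF_s(R)z_s\ge0$. Taking $R_j=e_ae_a^T$ and all other members of $R$ zero gives \eqref{eq:dual}, so (d) fails.
\end{pf}

\begin{remark}
Statement (b) is a form of the LMI description of diagonal stability mentioned in \cite{AM18}. By homogeneity, it allows $\gamma$ to be computed by bisection. Statement (d) supplies a certificate when no common functional exists.
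\end{remark}

We can now measure the conservatism of Theorem~\ref{thm:AM}.

\begin{theorem}\label{thm:gap}
Every system \eqref{eq:sys} satisfies
$$
\gamma^2\le\rho_1\rho_2\le\min\{N,\,n\sqrt{m+1}\}\,\gamma^2 .
$$
For all $m$ and $N$ there is a system with $n=2N$ and $\rho_1\rho_2=N\gamma^2>0$. For all $m$ and $n$ there is a system with $N=(m+2)n$ and $\rho_1\rho_2=n\sqrt{m+1}\,\gamma^2>0$.
\end{theorem}

\begin{pf}
By Theorems~\ref{thm:AM} and~\ref{thm:common}, $\rho_1\rho_2<1$ implies $\gamma<1$. Homogeneity gives the first inequality.

A member of $\mathcal R(M_2)$ has the form $\sum_{s,j}D_sA_{js}$, where the $D_s$ are diagonal zero-one matrices with sum $I$. At most $\nu_2=\min\{N,n\}$ modes occur in it. Taking $E_{js}=\nu_2^{-1/2}I$ for these modes and $E_{js}=0$ for the others shows that $\rho_2\le\sqrt{\nu_2}\,\gamma$.

The transpose of a member of $\mathcal R(M_1)$ has the form $\sum_{s,j}A_{js}E_{js}$, where for each $j$ the $E_{js}$ are diagonal zero-one matrices with sum $I$. At most $\nu_1=\min\{N,(m+1)n\}$ modes occur. Taking $D_s=\nu_1^{-1/2}I$ for these modes and $D_s=0$ for the others gives $\rho_1\le\sqrt{\nu_1}\,\gamma$. The second inequality follows.

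For the examples, note from \eqref{eq:H} that $\gamma\le1$ whenever \eqref{eq:R2} holds with $P=\sum_jR_j=I$.

First let $A_{ms}=N^{-1/2}(e_se^T\oplus ee_s^T)$, with blocks of size $N$, and let the other matrices vanish. We can take $R_m=I$, so $\gamma\le1$. Both $\mathcal R(M_1)$ and $\mathcal R(M_2)$ contain a matrix with a diagonal block $N^{-1/2}ee^T$. Hence $\rho_1,\rho_2\ge\sqrt N$.

For the second example take $n$ modes $a=1,\ldots,n$ and $(m+1)n$ modes $(i,b)$, $0\le i\le m$, $1\le b\le n$, with
$$
A_{ja}=\frac{e_ae^T}{(m+1)\sqrt n},\qquad A_{j(i,b)}=\frac{\delta_{ij}\,ee_b^T}{\sqrt{(m+1)n}},
$$
where $\delta_{ij}$ is the Kronecker symbol. By Cauchy--Schwarz, \eqref{eq:R2} holds with $P=I$ and $R_j=I/(m+1)$. Also $n^{-1/2}ee^T\in\mathcal R(M_2)$ and $\sqrt{(m+1)/n}\,ee^T\in\mathcal R(M_1)$. Hence $\gamma\le1$ and $\rho_1\rho_2\ge n\sqrt{m+1}$. In both examples the upper bound forces equality.
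\end{pf}

\section{Existence of a switched diagonal L--K functional}\label{sec:switched}

To remove the values of the delays from the problem, we give each term of \eqref{eq:sys} its own time axis. Let $u_0,\ldots,u_m$ be the standard basis of $\mathbb Z^{m+1}$, and let $\Omega$ be the set of all \emph{arrays} $\omega:\mathbb Z^{m+1}\to\{1,\ldots,N\}$. Shifts are defined by $(T^\alpha\omega)(\beta)=\omega(\alpha+\beta)$, and $T_j=T^{u_j}$. Given the delays, a signal $\sigma$ generates the arrays
$$
\omega_k(\alpha)=\sigma(k-1+\pi(\alpha)),\qquad \pi(\alpha)=\sum_{j=0}^m\alpha_j(l_j+1).
$$
They satisfy
\begin{equation}\label{eq:shift}
\omega_k(0)=\sigma(k-1),\qquad \omega_k(u_j)=\sigma(k+l_j),\qquad T_j\omega_k=\omega_{k+l_j+1}.
\end{equation}
Let $\Omega(\bl)\subset\Omega$ be the set of all arrays generated in this way. It is invariant under shifts. For $\mathbb R^n$-valued functions of arrays, define the order-preserving linear operators
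$$
(L\theta)(\omega)=\sum_{j=0}^mA_{j\omega(0)}\,\theta(T_j^{-1}\omega),\qquad
(L'd)(\omega)=\sum_{j=0}^mA^T_{j\omega(u_j)}\,d(T_j\omega).
$$

\begin{definition}
Let $\Gamma$ be $\Omega$ or $\Omega(\bl)$, and let $p\ge0$. The \emph{inequalities of order $p$ on $\Gamma$} are
\begin{equation}\label{eq:LP}
(L\theta)(\omega)\le\lambda\theta(\omega),\qquad (L'd)(\omega)\le\mu d(\omega),\qquad\omega\in\Gamma.
\end{equation}
Here $\theta(\omega)\gg0$ may depend only on the values $\omega(-\alpha)$ with $\alpha\ge0$, $|\alpha|_1\le p-1$, and $d(\omega)\gg0$ only on the values $\omega(\alpha)$ with $\alpha\ge0$, $1\le|\alpha|_1\le p$. The infima of the feasible $\lambda>0$ and $\mu>0$ are denoted by $\lambda_p(\Gamma)$ and $\mu_p(\Gamma)$.
\end{definition}

For fixed $\lambda$ and $\mu$, \eqref{eq:LP} consists of two finite, uncoupled systems of linear inequalities. On $\Omega$ they do not involve $\bl$.

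\begin{remark}
For $p=0$ the vectors are constant and \eqref{eq:LP} is \eqref{eq:AM}. The conditions for switched functionals in \cite[Section 5]{AM18} are special cases of order one, with $m=1$, constant $\theta$ and $d$ depending only on $\omega(u_0)$. Their condition for arbitrary delay corresponds to $\Gamma=\Omega$, and their condition for $l=1$ to $\Gamma=\Omega(1)$.
\end{remark}

Our main result involves the constants
$$
C_p=\left(n\binom{p+m+1}{m}\right)^{1/(p+1)}.
$$
For fixed $n$ and $m$, we have $C_p=1+(m+o(1))(\ln p)/p$ as $p\to\infty$.

\begin{theorem}\label{thm:main}
Let $(\Gamma,r)$ be either $(\Omega(\bl),r(\bl))$ or $(\Omega,r_*)$, and let $p\ge0$.
\begin{itemize}
\item[(i)] If the inequalities of order $p$ hold on $\Gamma$ with $\lambda\mu<1$, then \eqref{eq:sys} has a switched diagonal L--K functional with $P(k)=\diag(d(\omega_k)/\theta(\omega_k))$. When $\Gamma=\Omega$, this is true for every choice of delays. When $p=0$, the functional is common.
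\item[(ii)] $r\le\lambda_p(\Gamma)\le C_pr$ and $r\le\mu_p(\Gamma)\le C_pr$.
\end{itemize}
\end{theorem}

\begin{pf}
Write $\theta_k=\theta(\omega_k)$ and $d_k=d(\omega_k)$. These vectors take finitely many values. By \eqref{eq:shift}, the inequalities \eqref{eq:LP} on $\Omega(\bl)$ read
\begin{equation}\label{eq:time}
\sum_jA_{j\sigma(k)}\theta_{k-l_j}\le\lambda\theta_{k+1},\qquad
\sum_jA^T_{j\sigma(k+l_j)}d_{k+l_j+1}\le\mu d_k .
\end{equation}

\emph{Construction of the functional.} Put
$$
P(k)=\diag(d_k/\theta_k),\qquad R_j(k)=\lambda\diag\big((A^T_{j\sigma(k+l_j)}d_{k+l_j+1})/\theta_k\big).
$$
The second inequality in \eqref{eq:time} gives $\sum_jR_j(k)\preceq\lambda\mu P(k)\prec P(k)$. For $y=\sum_jA_{j\sigma(k)}z_j$, Cauchy--Schwarz gives
$$
y_a^2\le\Big(\sum_{j,b}(A_{j\sigma(k)})_{ab}(\theta_{k-l_j})_b\Big)\Big(\sum_{j,b}(A_{j\sigma(k)})_{ab}\frac{(z_j)_b^2}{(\theta_{k-l_j})_b}\Big).
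$$
The first factor is at most $\lambda(\theta_{k+1})_a$. Multiplying by $(d_{k+1})_a/(\theta_{k+1})_a$ and summing over $a$ yields \eqref{eq:R2}. Lemma~\ref{lem:V} now proves (i).

\emph{Lower bounds.} Since $\Omega(\bl)\subset\Omega$ and all quantities are homogeneous, it suffices to show that each inequality in \eqref{eq:time}, with a factor less than one, implies $x(k)\to0$. If $\lambda<1$, the numbers $\xi_k=\max_a|x_a(k)|/(\theta_k)_a$ satisfy $\xi_{k+1}\le\lambda\max_j\xi_{k-l_j}$, so they tend to zero. If $\mu<1$, then for every $K\ge1$,
$$
\sum_{k=1}^Kd_k^T|x(k)|\le\sum_{k=0}^{K-1}\sum_jd_{k+1}^TA_{j\sigma(k)}|x(k-l_j)|\le\mu\sum_{k=-l}^{K-1}d_k^T|x(k)|.
$$
Hence $\sum_kd_k^T|x(k)|$ converges, and again $x(k)\to0$.

\emph{Upper bounds on $\Omega(\bl)$.} By homogeneity, it suffices to assume that \eqref{eq:sys} is absolutely stable and to solve \eqref{eq:LP} with $\lambda=\mu=C_p$. For $\alpha\ge0$ with $|\alpha|_1=t$, define
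$$
\Phi_\alpha(\omega)=\sum A_{j_1\omega(0)}A_{j_2\omega(-u_{j_1})}\cdots A_{j_t\omega(-u_{j_1}-\cdots-u_{j_{t-1}})},
$$
where the sum is over all $(j_1,\ldots,j_t)$ with $u_{j_1}+\cdots+u_{j_t}=\alpha$, and $\Phi_0=I$. Expanding the powers of $L$ and $L'$, and reversing the order of the indices in the second case, gives
\begin{equation}\label{eq:powers}
(L^t\theta)(\omega)=\sum_{|\alpha|_1=t}\Phi_\alpha(\omega)\theta(T^{-\alpha}\omega),\qquad
(L'^td)(\omega)=\sum_{|\alpha|_1=t}\Phi_\alpha(T^\alpha\omega)^Td(T^\alpha\omega).
\end{equation}
For $\alpha\ne0$ we have $\Phi_\alpha(\omega)=\sum_{j:\,\alpha_j>0}A_{j\omega(0)}\Phi_{\alpha-u_j}(T_j^{-1}\omega)$. Induction on $|\alpha|_1$ therefore shows that every nonnegative solution of the linear system satisfies
\begin{equation}\label{eq:lower}
x(k)\ge\Phi_\alpha(\omega_k)\,x(k-\pi(\alpha)),\qquad k\ge\pi(\alpha).
\end{equation}
Moreover, $\Phi_\alpha(\omega)$ involves only the values $\omega(-\beta)$ with $0\le\beta\le\alpha$, $\beta\ne\alpha$. Thus $\Phi_\alpha(\omega_k)$ involves only $\sigma(k-\pi(\alpha)),\ldots,\sigma(k-1)$.

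Now fix $t=p+1$ and define a matrix $W$ by
$$
W_{ab}=\max\{\Phi_\alpha(\omega)_{ab}:\ \alpha\ge0,\ |\alpha|_1=t,\ \omega\in\Omega(\bl)\}.
$$
By \eqref{eq:lower}, for each pair $a,b$ there is a nonempty word of modes with the following property. If $\sigma$ follows this word at times $k_0,\ldots,k_1-1$, where $k_0\ge0$, then $x_a(k_1)\ge W_{ab}x_b(k_0)$, whatever the other values of $\sigma$ may be.

Suppose that $W_{a_qa_{q-1}}\cdots W_{a_1a_0}\ge1$ for a cycle $a_0,\ldots,a_q=a_0$. Concatenate the corresponding words and repeat the result periodically. The solution with positive initial data then does not tend to zero, contrary to our assumption. So every cyclic product of entries of $W$ is less than one.

Let $v_a$ be the largest of the products $W_{aa_1}W_{a_1a_2}\cdots W_{a_{q-1}a_q}$, $q\ge0$, the empty product being one. The maximum exists, because deleting a cycle does not decrease a product. Clearly $v\ge e$ and $W_{ab}v_b\le v_a$. With $v'=e/v$, it follows that
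$$
Wv\le nv,\qquad W^Tv'\le nv'.
$$
Each sum in \eqref{eq:powers} has $\binom{t+m}{m}$ terms. Regarding $v$ and $v'$ as constant functions, we obtain $L^tv\le C_p^tv$ and $L'^tv'\le C_p^tv'$. Set
\begin{equation}\label{eq:sum}
\theta=\sum_{i=0}^pC_p^{-i}L^iv,\qquad d=\sum_{i=0}^pC_p^{-i}L'^iv'.
\end{equation}
These functions are strictly positive and depend only on the values allowed at order $p$. Furthermore,
$$
L\theta=C_p\big(\theta-v+C_p^{-t}L^tv\big)\le C_p\theta,
$$
and in the same way $L'd\le C_pd$.

\emph{Upper bounds on $\Omega$.} Choose delays for which $\pi$ is injective on $\{\beta\ge0:|\beta|_1\le p\}$, for instance $l_j=(p+2)^j-1$. Every assignment of modes to the corresponding points $-\beta$ then occurs in $\Omega(\bl)$. Hence $W$ is unchanged if its maximum is taken over $\Omega$, and the functions \eqref{eq:sum} satisfy \eqref{eq:LP} on all of $\Omega$. This proves
\begin{equation}\label{eq:one}
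\max\{\lambda_p(\Omega),\mu_p(\Omega)\}\le C_p\,r(\bl)
\end{equation}
for these delays, and $r(\bl)\le r_*$.
\end{pf}

Entrywise maxima such as $W$ are a familiar device for bounding the joint spectral radius of nonnegative matrices; see \cite{Jun,Bui}. Here the products are first grouped according to $\alpha$, and this makes the loss independent of the delays.

\begin{corollary}\label{cor:exact}
\begin{itemize}
\item[(i)] The system \eqref{eq:sys} is strongly delay-independently stable if and only if the inequalities of some order hold on $\Omega$ with $\lambda\mu<1$. Any order with $C_pr_*<1$ suffices.
\item[(ii)] For given delays, the following are equivalent: absolute stability; the inequalities of some order on $\Omega(\bl)$ with $\lambda\mu<1$; the existence of a switched diagonal L--K functional.
\end{itemize}
\end{corollary}

\begin{pf}
We have $r^2\le\lambda_p\mu_p\le C_p^2r^2$ and $C_p\to1$. In view of Theorem~\ref{thm:main}(i), it only remains to see that a functional implies absolute stability. For the linear system, $V$ and $-\Delta V$ range over finitely many positive definite quadratic forms in $x^{(k)}$. So $V$ decays geometrically and all solutions tend to zero.
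\end{pf}

\begin{remark}
For $m=1$, the injectivity used in \eqref{eq:one} holds with $p=l$. Thus
$$
r(l)\le r_*\le\big(n(l+2)\big)^{1/(l+1)}r(l),
$$
and $r(l)\to r_*$ as $l\to\infty$. In particular, a gain margin exceeding $(n(l+2))^{1/(l+1)}$ at a single delay $l$ implies absolute stability at every delay.
\end{remark}

The remaining results of this section show that Theorem~\ref{thm:main} and Corollary~\ref{cor:exact} cannot be strengthened in three natural ways. The first concerns the rate of convergence.

\begin{theorem}\label{thm:sharp}
For every $m\ge1$ there is a system with $n=m+2$, $N=m+1$ and $r_*=1$ such that both $\lambda_p(\Omega)$ and $\mu_p(\Omega)$ are $1+(m+o(1))(\ln p)/p$ as $p\to\infty$.
\end{theorem}

\begin{pf}
Number the modes and the basis vectors of $\mathbb R^{m+1}$ from $0$ to $m$. On $\mathbb R\oplus\mathbb R^{m+1}$ put
$$
A_{js}=\delta_{js}\oplus e_se_j^T.
$$
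The scalar block satisfies the first inequality in \eqref{eq:AM} with $\theta=1$, $\lambda=1$. The other block satisfies the second with $d=e$, $\mu=1$. The blocks are uncoupled, so Theorem~\ref{thm:main}(ii), applied to each, gives $r_*\le1$. In mode $0$ the linear system has a nonzero constant solution, so $r_*=1$.

Let $\theta$ and $d$ solve the inequalities of order $p$ on $\Omega$, and let $\bar\theta$ and $\bar d$ be their values at the zero array. Fix $q\ge1$ and put $t=p+q+1$. Define
$$
\omega(pu_0+\beta)=\max\{j:\beta_j>0\}\qquad\text{for }\beta\ge0,\ 1\le|\beta|_1\le q,
$$
and $\omega=0$ elsewhere. The array is nonzero only at points whose coordinate sum lies between $p+1$ and $p+q$. Hence $d(\omega)=d(T^\alpha\omega)=\bar d$ whenever $\alpha\ge0$ and $|\alpha|_1=t$.

For each $\beta\ge0$ with $|\beta|_1=q$, consider the following path from the origin: $p+\beta_0$ steps $u_0$, then $\beta_1$ steps $u_1$, and so on up to $\beta_m$ steps $u_m$, and finally one step $u_0$. These are $\binom{q+m}{m}$ distinct paths of length $t$. Along each of them, every step $u_j$ arrives at a point where $\omega=j$. So each path contributes the first coordinate of $\bar d$ to the first coordinate of $(L'^td)(\omega)$. Since $L'^td\le\mu^td$, we get $\mu^t\ge\binom{q+m}{m}$.

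Next let $\tilde\omega(\alpha)=\omega(-\alpha)$. Then $\theta(\tilde\omega)=\theta(T^{-\alpha}\tilde\omega)=\bar\theta$ for the same $\alpha$. If one of our paths has steps $u_{j_1},\ldots,u_{j_t}$, the second block of its product in $\Phi_\alpha(\tilde\omega)$ is
$$
(e_0e_{j_1}^T)(e_{j_1}e_{j_2}^T)\cdots(e_{j_{t-1}}e_{j_t}^T)=e_0e_0^T.
$$
Thus $L^t\theta\le\lambda^t\theta$ gives $\lambda^t\ge\binom{q+m}{m}$.

With $q=\lceil p/\ln p\rceil$, both $\ln\lambda_p(\Omega)$ and $\ln\mu_p(\Omega)$ are at least $(m+o(1))(\ln p)/p$. The matching upper bound is $\ln C_p$.
\end{pf}

Second, our weights use both past and future modes. Future modes cause no difficulty in a stability proof, where the signal is fixed, and they also appear in \cite{ELD}. With diagonal weights, neither kind of dependence can be avoided.

\begin{proposition}\label{prop:window}
Let $m=1$, $n=N=2$, $A_{01}=A_{02}=0$ and $2^{-1/2}<c<1$. In both cases below $r_*<1$, and the conclusion holds for every delay $l$.
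\begin{itemize}
\item[(i)] If $A_{1s}=c\,ee_s^T$, no switched diagonal L--K functional has $P(k)$ independent of all $\sigma(i)$ with $i\ge k+l$.
\item[(ii)] If $A_{1s}=c\,e_se^T$, no such functional has $P(k)$ independent of all $\sigma(i)$ with $i<k$.
\end{itemize}
\end{proposition}

\begin{pf}
Taking $\theta=e$ in (i) and $d=e$ in (ii) gives $r_*\le c$. Start the linear system at time $k$ with $x(k)=z$ and zero delayed states. Since $V$ does not increase,
$$
\|A_{1s}z\|^2_{P(k+l+1)}\le\|z\|^2_{P(k)},\qquad s=\sigma(k+l).
$$
We choose the values $\sigma(k+l)$ for $k$ a multiple of $l+1$, all other values being fixed in advance.

In case (i), $z=e_s$ gives $c^2\tr P(k+l+1)\le P_{ss}(k)$. Under the stated independence we can choose $s$, in increasing order of $k$, so that $P_{ss}(k)\le\frac12\tr P(k)$. As $2c^2>1$, these traces tend to zero. This is impossible, because $P$ takes finitely many positive definite values.

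In case (ii), $z=P(k)^{-1}e$ gives $c^2\tr P(k)^{-1}\le1/P_{ss}(k+l+1)$. We now choose $s$ in decreasing order of $k$, starting arbitrarily late, so that the right side is at most $\frac12\tr P(k+l+1)^{-1}$. This makes $\tr P(0)^{-1}$ arbitrarily small, which is again impossible.
\end{pf}

In particular, functionals whose weights depend only on the active mode, as in \cite{AM18}, cannot characterize absolute stability.

Third, the uniform margin in Corollary~\ref{cor:exact}(i) is a real restriction. Recall that Wang tiles are unit squares with coloured edges, and that a tiling assigns a tile to each point of $\mathbb Z^2$ so that adjacent edges match. Jeandel and Rao \cite{JR} found $11$ tiles on $4$ colours that admit a tiling, but no tiling with a nonzero period vector.

\begin{proposition}\label{prop:wang}
There is a system with $m=1$, $n=8$ and $N=11$ that is absolutely stable for every delay and has $r_*=1$.
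\end{proposition}

\begin{pf}
Take any finite set of Wang tiles as the set of modes. Let $c_0^-(s),c_0^+(s)$ be the west and east colours of tile $s$, and $c_1^-(s),c_1^+(s)$ its south and north colours. Treat the palettes for the two directions as disjoint, and number all colours from $1$ to $n$. Put
$$
h_s=e_{c_0^+(s)}+e_{c_1^+(s)},\qquad A_{js}=\tfrac12h_se^T_{c_j^-(s)},\qquad j=0,1.
$$
The number $e^T_{c_j^-(s)}h_{s'}$ is one if $c_j^-(s)=c_j^+(s')$ and zero otherwise. By \eqref{eq:powers},
$$
(L^{t+1}e)(\omega)=\phi_t(\omega)\,h_{\omega(0)},
$$
where $\phi_t(\omega)$ is the fraction of the $2^t$ paths from the origin, with $t$ steps $-u_0$ or $-u_1$, that cross only matching edges. In particular $Le\le e$, so $r_*\le1$.

Let $(\Gamma,r)$ be as in Theorem~\ref{thm:main}. We claim that $r<1$ if and only if $\Gamma$ contains no tiling. If it contains one, $L^te$ does not tend to zero there. Then $\lambda_p(\Gamma)\ge1$ for all $p$, and so $r\ge1$.

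Suppose that it contains none. Since $\Gamma$ is compact in the product topology, there is a finite square in which every $\omega\in\Gamma$ has a mismatch. By shift invariance we may place the square in the negative quadrant. For large $t$ each of its inner edges is crossed by one of our paths, so $L^{t+1}e\le(1-2^{-t})e$ on $\Gamma$. The summation \eqref{eq:sum}, with $p=t$, $v=e$ and $(1-2^{-t})^{1/(t+1)}$ in place of $C_p$, gives $r\le\lambda_t(\Gamma)<1$. This proves the claim.

Every array in $\Omega(l)$ has the period $(l+1,-1)$. For the tiles of \cite{JR} we conclude that $r(l)<1$ for all $l$, while $r_*=1$.
\end{pf}

\begin{remark}
Berger \cite{Ber} proved that no algorithm decides whether a finite set of Wang tiles admits a tiling. Feasibility at a given order is decidable for rational matrices. The claim in the last proof therefore shows that the order needed in Corollary~\ref{cor:exact}(i) cannot be bounded by a total computable function of the matrices.
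\end{remark}

\section{Some applications}

We return to the two models treated in \cite[Section 6]{AM18}.

\subsection{Digital filters}

Consider
\begin{equation}\label{eq:filter}
x(k+1)=f\Big(\sum_{j=0}^mA_{j\sigma(k)}x(k-l_j)\Big),
\end{equation}
together with functionals \eqref{eq:V} in which $f(x(k-i))$ is replaced by $x(k-i)$. Since $\|f(y)\|_P\le\|y\|_P$, the difference of such a functional along \eqref{eq:filter} is at most its difference along the linear system. Moreover, the linear system is an instance of \eqref{eq:filter}, and it dominates the moduli of all solutions. Our proofs of necessity used only the linear system. Hence Theorem~\ref{thm:common} and Corollary~\ref{cor:exact} hold for \eqref{eq:filter} with the same conditions.

\subsection{Neural networks with inputs}

Add a bounded input $b(k)$ to the right side of \eqref{eq:sys}. If the unforced system is absolutely stable, the proof of Theorem~\ref{thm:main} provides a functional as in Lemma~\ref{lem:V}. The input $b(k)$ affects only the first term of $V(k+1,x^{(k+1)})$, so the triangle inequality gives
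$$
V(k+1,x^{(k+1)})^{1/2}\le(1-\eta)^{1/2}\,V(k,x^{(k)})^{1/2}+\|b(k)\|_{P(k+1)}.
$$
Solutions are therefore ultimately bounded, uniformly in $\sigma$, in admissible $f$ and in bounded sets of initial data. The assumption of \cite{AM18} that $|f_a(\xi)|\to\infty$ as $|\xi|\to\infty$ is not needed, so saturating activations are covered.

\section{Numerical example}

We take the example of \cite[Section 7]{AM18}, where $n=N=2$, $m=1$ and
$$
A_{01}=\frac14\begin{pmatrix}0&0\\1&1\end{pmatrix},\quad
A_{11}=\frac14\begin{pmatrix}\tau&1\\2&0\end{pmatrix},\quad
A_{02}=\frac14\begin{pmatrix}0&1\\0&2\end{pmatrix},\quad
A_{12}=\frac14\begin{pmatrix}1&1\\0&0\end{pmatrix},
$$
with a parameter $\tau>0$. It is shown there that Theorem~\ref{thm:AM} applies for $\tau=2$ and fails for $\tau=2.25$. For the latter value and $l=1$, a switched functional is found instead.

In fact a common functional exists for $\tau=2.9$ and every delay. Take
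$$
P=\diag(2.15,\,1),\qquad R_0=\tfrac1{16}\diag(3.5,\,7.13),\qquad R_1=\tfrac1{16}\diag(30.88,\,8.86).
$$
Then $R_0+R_1\prec P$. Condition \eqref{eq:R2} is equivalent to $P^{-1}-\sum_jA_{js}R_j^{-1}A_{js}^T\succeq0$ for $s=1,2$. To four decimal places these two matrices are
$$
\begin{pmatrix}0.0799&-0.1878\\-0.1878&0.4445\end{pmatrix},\qquad
\begin{pmatrix}0.1796&-0.2805\\-0.2805&0.4390\end{pmatrix},
$$
and both determinants exceed $10^{-4}$.

For $\tau=2.91$ take
$$
z_{01}=(100,49)^T,\quad z_{11}=(100,92)^T,\quad z_{02}=(0,83)^T,\quad z_{12}=(8,29)^T.
$$
Then $4y_1=(383,349)^T$ and $4y_2=(120,166)^T$. In the first coordinate, the left side of \eqref{eq:dual} exceeds $10068$ and the right sides are $10000$ and $10064$. In the second, the left side exceeds $9334$ and the right sides are $9290$ and $9305$. Since $\gamma$ is nondecreasing in $\tau$, the system is diagonally stable for $\tau\le2.9$ and is not diagonally stable for $\tau\ge2.91$.

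Finally, let $\tau<3$ and $0<\delta<\min\{3-\tau,1/2\}$. The vector $\theta=(1,1+\delta)^T$ satisfies $(A_{0s}+A_{1s})\theta\ll\theta$ for both modes, so $r_*<1$. For $\tau\ge3$ we have $(A_{01}+A_{11})e\ge e$, and the first linear subsystem is not asymptotically stable. By Corollary~\ref{cor:exact}, for each delay a switched diagonal L--K functional exists if and only if $\tau<3$.

\section{Conclusion}

For positive switched systems with constant delays and sector nonlinearities, the sufficient condition $\rho_1\rho_2<1$ of \cite{AM18} has been replaced by the exact condition $\gamma<1$. The underlying linear inequalities have been extended to a sequence that characterizes strong delay-independent stability and produces switched diagonal functionals, and the worst-case rate of convergence of this sequence has been determined. The number of inequalities grows exponentially in $p^{m+1}$, so only low orders are practical. We have not determined whether the same rate is optimal when the delays are fixed.

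\begin{thebibliography}{99}

\bibitem{Kaz}
Kaszkurewicz E., Bhaya A.: `Matrix diagonal stability in systems and computation' (Birkh\"auser, Boston, 2000)

\bibitem{AM14}
Aleksandrov A., Mason O.: `Diagonal Lyapunov--Krasovskii functionals for discrete-time positive systems with delay', \textit{Syst. Control Lett.}, 2014, \textbf{63}, pp.~63--67

\bibitem{AM18}
Aleksandrov A., Mason O.: `Diagonal stability of a class of discrete-time positive switched systems with delay', \textit{IET Control Theory Appl.}, 2018, \textbf{12}, no.~6, pp.~812--818; arXiv:1709.10171

\bibitem{Past}
Pastravanu O.C., Matcovschi M.-H.: `Max-type copositive Lyapunov functions for switching positive linear systems', \textit{Automatica}, 2014, \textbf{50}, pp.~3323--3327

\bibitem{AMarc}
Aleksandrov A., Mason O.: `On diagonal stability of positive systems with switches and delays', \textit{Avtomat. i Telemekh.}, 2018, no.~12, pp.~16--33

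\bibitem{Alek}
Aleksandrov A.: `Construction of the Lyapunov--Krasovskii functionals for some classes of positive delay systems', \textit{Siberian Math. J.}, 2018, \textbf{59}, no.~5, pp.~753--762

\bibitem{Mas26}
Mason O.: `A note on diffusive solutions of the Lyapunov and Riccati inequalities for quasi-monotone (QM) mappings on cones', 2026, arXiv:2602.17828

\bibitem{BBP}
Barker G.P., Berman A., Plemmons R.J.: `Positive diagonal solutions to the Lyapunov equations', \textit{Linear Multilinear Algebra}, 1978, \textbf{5}, pp.~249--256

\bibitem{Kra}
Kraaijevanger J.F.B.M.: `A characterization of Lyapunov diagonal stability using Hadamard products', \textit{Linear Algebra Appl.}, 1991, \textbf{151}, pp.~245--254

\bibitem{MS06}
Mason O., Shorten R.: `On the simultaneous diagonal stability of a pair of positive linear systems', \textit{Linear Algebra Appl.}, 2006, \textbf{413}, pp.~13--23

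\bibitem{GX}
Gumus M., Xu J.: `A new characterization of simultaneous Lyapunov diagonal stability via Hadamard products', \textit{Linear Algebra Appl.}, 2017, \textbf{531}, pp.~220--233

\bibitem{AMV}
Aleksandrov A., Mason O., Vorob'eva A.: `Diagonal Riccati stability and the Hadamard product', \textit{Linear Algebra Appl.}, 2017, \textbf{534}, pp.~158--173

\bibitem{LD}
Lee J.-W., Dullerud G.E.: `Uniform stabilization of discrete-time switched and Markovian jump linear systems', \textit{Automatica}, 2006, \textbf{42}, pp.~205--218

\bibitem{ELD}
Essick R., Lee J.-W., Dullerud G.E.: `Control of linear switched systems with receding horizon modal information', \textit{IEEE Trans. Autom. Control}, 2014, \textbf{59}, pp.~2340--2352

\bibitem{DDJ}
Debauche V., Della Rossa M., Jungers R.M.: `Comparison of path-complete Lyapunov functions via template-dependent lifts', 2021, arXiv:2110.13474

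\bibitem{Bli}
Bliman P.-A.: `Lyapunov equation for the stability of linear delay systems of retarded and neutral type', \textit{IEEE Trans. Autom. Control}, 2002, \textbf{47}, pp.~327--335

\bibitem{Doan}
Doan T.S., Kalauch A., Siegmund S.: `A constructive approach to linear Lyapunov functions for positive switched systems using Collatz--Wielandt sets', \textit{IEEE Trans. Autom. Control}, 2013, \textbf{58}, no.~3, pp.~748--751

\bibitem{Jun}
Jungers R.M.: `The joint spectral radius: theory and applications' (Springer, Berlin, 2009)

\bibitem{Bui}
Bui V.: `On the joint spectral radius of nonnegative matrices', \textit{Linear Algebra Appl.}, 2022, \textbf{654}, pp.~89--101

\bibitem{JR}
Jeandel E., Rao M.: `An aperiodic set of 11 Wang tiles', \textit{Advances in Combinatorics}, 2021; arXiv:1506.06492

\bibitem{Ber}
Berger R.: `The undecidability of the domino problem', \textit{Mem. Amer. Math. Soc.}, 1966, no.~66

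\end{thebibliography}

\end{document}
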